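\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mh}{\widehat{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}

\title{Cluster Center Recovery by Attention at the Optimal Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semantic-token Vision Transformers rest on a theorem of Chang et al.: given $K$ Gaussian clusters of $n$ tokens each, with covariance $\sigma^2I/d$, one attention step takes a query of margin $\Delta$ to its cluster center with cosine error $O(\log(Kd)/(d\Delta))$. This guarantee (i) requires $n\gg d$, (ii) does not improve as $n$ grows, and (iii) leaves open how small the margin can be. We address all three points with one attention layer whose logarithmically many heads differ only in temperature and are combined by signed gates. The layer recovers the center once
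\[
\Delta\gtrsim \frac{\sigma}{\sqrt d}\,\frac{\log^2K}{\log^{3/2}(Kn)},
\]
and we prove that in high dimension no estimator given the same query can work at a margin of smaller order. For example, at margin $\sigma/\sqrt d$ the number of tokens needed is $\exp(\Theta(\log^{4/3}K))$, whereas a softmax head needs $\exp(\Omega(\log^2K))$ at every temperature. At large margins the layer reproduces the sample mean that knows the labels. For the unmodified estimator of Chang et al., we square the error bound, up to the sampling error.
\end{abstract}

\section{Introduction}

The Semantic Token ViT of Chang et al.~\cite{stvit} replaces many image tokens by a few cluster centers, which it computes with attention. Its justification is a recovery theorem for a Gaussian model. There are $K$ unit centers $\mu_i\in\R^d$, and $n$ unlabeled tokens are drawn from each $\mathcal N(\mu_i,\sigma^2I/d)$. A unit query prefers $\mu_k$ to every other center by a margin $\Delta$. Theorem~1 of~\cite{stvit} states that, for large $d$ and $n\gg d$, a softmax head returns a vector whose cosine with $\mu_k$ is
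\begin{equation}\label{eq:source}
1-O\Big(\frac{\log K+\log d}{d\Delta}\Big)
\end{equation}
with probability $1-O(K/n^2)$. The inverse temperature is $\lambda=\log(Kd)/\Delta$.

This result has three limitations. Firstly, each cluster must have many more tokens than there are channels. Secondly, the bound stays fixed as tokens are added. Finally, the admissible margins are not identified. The concentration step in the proof is informative only if $n\ge e^{\lambda^2\sigma^2/d}$, that is, if $\Delta\ge \sigma\log(Kd)/\sqrt{d\log n}$. We show that a restriction of this kind applies to every method that averages tokens with nonnegative weights computed from the attention scores.

We pass this barrier with a gated multi-head layer, built on three observations: (i) heads at inverse temperatures $0,\lambda,\dots,H\lambda$ estimate the moments of the numbers $e^{\lambda\langle q,\mu_i\rangle}$; (ii) keeping only the sharpest head is the power method for isolating the largest of these numbers, and Chebyshev polynomials accelerate the power method; (iii) acceleration amplifies noise by $e^{O(H)}$, which is comparable to the noise of the sharpest head when $\lambda\sigma/\sqrt d=H^{-1/2}$.

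Write $N=Kn$. The resulting layer works down to the margin
\begin{equation}\label{eq:star}
\Delta_*=\frac{\sigma}{\sqrt d}\,\frac{\log^2K}{\log^{3/2}N},
\end{equation}
up to a constant. It needs no relation between $n$ and $d$, and its error can be made to tend to zero as $n\to\infty$ at any positive margin. We also prove a matching lower bound against all estimators that receive the same query. The lower bound holds in the sampling model of~\cite{stvit}, where every cluster has exactly $n$ tokens.

\section{Related work}

\paragraph{Attention and clustering.}
The closest result is~\eqref{eq:source}. Gabet et al.~\cite{gabet} compute softmax attention on a Gaussian mixture for infinitely many tokens and use it to build optimal denoisers. Our identity~\eqref{eq:head} is a finite-sample form of their formula, whose shift along the query is also visible in the proof of~\cite{stvit}. Bohbot et al.~\cite{bohbot} study the convergence of attention to its infinite-token limit. Other works show that transformers can emulate EM~\cite{he}, and that trained linear attention learns two orthogonal centers~\cite{maulen}. Subtracting heads~\cite{ye} and normalizing across heads~\cite{sagitova} are existing architectural ideas. To our knowledge, the smallest margin that permits recovery has not been determined before.

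\paragraph{Learning Gaussian mixtures.}
Measure distances in units of $\sigma/\sqrt d$. Separation of order $\sqrt{\log K}$ is the threshold for learning with polynomially many samples in high dimension~\cite{rv}. Above it, well-initialized EM is sample-optimal~\cite{kwon}. The rate in our large-margin result is therefore statistically familiar, and our main contribution lies below this scale. There, the Fourier method of Qiao et al.~\cite{qiao} needs only separation and no initialization. At unit separation and $d\ge\log K$, its sample bound has an exponent of order at least $\log^2K$. With a query of unit margin we obtain $\log^{4/3}K$. A related problem is to estimate the endpoint of a distribution under Gaussian noise, which Brunel et al.~\cite{brunel} do through the largest observation.

\paragraph{Techniques.}
Chebyshev acceleration is classical in eigenvalue computation~\cite{saad}, as is fitting mixtures by exponential moments~\cite{quandt}. For lower bounds by moment matching, see~\cite{wuyang}. Our pigeonhole argument follows~\cite{rv}, and Brouwer's theorem was used to construct equal-weight quadratures in~\cite{bv}. Samples with fixed cluster sizes are permutation mixtures~\cite{han}, so the usual bounds for independent samples do not apply. We treat them by combining Lindeberg's replacement idea with Hoeffding's orthogonal decomposition.

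\section{Method}

Section~\ref{sec:layer} describes the model and the layer, and Section~\ref{sec:gates} gives two choices of gates. Throughout, $C,c,n_0,K_0$ denote positive universal constants, and $C,c$ may change between occurrences.

\subsection{Gated multi-temperature attention}\label{sec:layer}

\paragraph{Token model.}
Let $K\ge2$, $N=Kn$ and $s=\sigma/\sqrt d$. The tokens are
\[
x_u=\mu_{i(u)}+sz_u,\qquad u\in[N],
\]
where $|\mu_i|=1$, each label occurs $n$ times, and the $z_u\sim\mathcal N(0,I_d)$ are independent. Estimators see the tokens in uniformly random order and know $n,d,K,\sigma$. A fixed unit query $q$ has \emph{margin $\Delta>0$ for cluster $k$} if
\[
\langle q,\mu_k-\mu_i\rangle\ge\Delta\qquad\text{for all }i\ne k.
\]
An instance is \emph{fully initialized} if every cluster comes with such a query, as in~\cite{stvit}. Our upper bounds need only the query of the cluster being recovered.

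The cosine error is $\err(\mh)=1-\langle\mh,\mu_k\rangle/|\mh|$, with $\err(0)=1$. It is at most $1-\sqrt{1-|\mh-\mu_k|^2}$ when $|\mh-\mu_k|<1$, and it is always at most $2|\mh-\mu_k|^2$.

\paragraph{Overall architecture.}
All heads share the scores $r_u=\langle q,x_u\rangle$. For $h=0,\dots,H$, let
\[
Z_h=\sum_ue^{h\lambda r_u},\qquad A_h=\frac1{Z_h}\sum_ue^{h\lambda r_u}x_u.
\]
The output of the layer is
\begin{equation}\label{eq:layer}
\mh=\sum_{h=0}^H\alpha_hA_h-\beta q,\qquad \sum_h\alpha_h=1.
\end{equation}
The scalar gates $\alpha_h,\beta$ depend on the data only through the softmax normalizers $Z_0,\dots,Z_H$, and they may be negative. The estimator of~\cite{stvit} is the single head $A_1$.

\subsection{Choice of gates}\label{sec:gates}

\paragraph{Chebyshev gates for small margins.}
Fix an accuracy $\eps\in(0,1/2]$ and take $\lambda=1/(s\sqrt H)$. With $T_H$ the Chebyshev polynomial of the first kind, define
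\[
f(y)=T_H(2y-1)=\sum_hc_hy^h,\qquad
m_h=\frac{Z_h}{n}e^{-h^2/(2H)},\qquad
S(b)=\sum_hc_hb^{-h}m_h.
\]
Let $\hat b$ be the largest positive solution of $S(b)=K/\eps$. It exists because $S$ is a polynomial in $1/b$ with $S(0^+)=+\infty$ and $S(\infty)=\pm K$. Set
\[
\alpha_h=\frac{\eps}{K}\,c_h\hat b^{-h}m_h,\qquad
\beta=\lambda s^2\sum_hh\alpha_h.
\]

\paragraph{Bernstein gates for large margins.}
Take $\lambda=1/(10s\sqrt{6\log N})$, $b=Z_H^{1/H}$ and
\[
f(y)=\sum_{j\ge H/2}\binom Hjy^j(1-y)^{H-j}=\sum_hc_hy^h.
\]
Set $\beta=0$, and take $\alpha_h$ proportional to $c_hb^{-h}Z_h$. Neither choice of gates uses the value of $\Delta$.

\section{Results}

\subsection{Cluster center recovery}

\begin{thm}\label{thm:upper}
Let $n,d\ge1$, $K\ge2$, $\sigma>0$, and let $q$ have margin $\Delta$ for cluster $k$.
\begin{enumerate}
\item[(i)] For every $\eps\in(0,1/2]$ there is a layer~\eqref{eq:layer} with $O(\log(N/\eps))$ heads, determined by $n,d,K,\sigma,\eps$, with the following property. If
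\[
\Delta\ge C\,\frac{\sigma}{\sqrt d}\,\frac{\log^2(K/\eps)}{\log^{3/2}N},
\]
then with probability at least $1-2n^{-2}$,
\[
|\mh-\mu_k|\le C(\eps+\sigma n^{-2/5}),\qquad
\err(\mh)\le C(\eps^2+\sigma^2n^{-4/5}).
\]
\item[(ii)] Let $\bar x_k$ be the mean of the tokens of cluster $k$. If $\Delta\ge40\sigma\sqrt{(\log N)/d}$, then the Bernstein gates with $H=\lceil40\log N\rceil$ give
\[
|\mh-\bar x_k|\le5(1+\sigma)N^{-4}
\]
with probability at least $1-2N^{-2}$.
\end{enumerate}
\end{thm}

On a fully initialized instance, a union bound recovers all centers with probability $1-O(K/n^2)$, as in~\eqref{eq:source}. The exponent $2/5$ can be replaced by any number below $1/2$ at the cost of a larger $C$. For fixed $\sigma$, $n\to\infty$ and $\log n=o(d)$, part (ii) gives $\err(\mh)\le(1+o(1))\sigma^2/(2n)$, which is the error of the labeled sample mean.

\subsection{Optimality of the margin}

\paragraph{Settings.}
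An estimator \emph{fails} on an instance if, for a query it is given, $\err(\mh)\ge1/4$ with probability at least $1/3$. It is \emph{score-based} if $\mh=\sum_uw_ux_u-\beta q$, where the real numbers $w_u,\beta$ are arbitrary measurable functions of $(r_1,\dots,r_N)$. This class contains every layer~\eqref{eq:layer}, with any number of heads and any temperatures. An instance is \emph{well separated} if $\langle\mu_i,\mu_j\rangle\le3/4$ for $i\ne j$.

\begin{thm}\label{thm:lower}
Let $K\ge K_0$, $\log N\le K^{1/50}$ and $d\ge\max\{\sigma^2\log N,\,20\log K\}$. All instances below have margin $\Delta$.
\begin{enumerate}
\item[(i)] If $\Delta\le c\Delta_*$, every estimator that receives the tokens and one query fails on some instance.
\item[(ii)] If $\Delta\le c\Delta_*$, every score-based estimator fails on some fully initialized, well-separated instance.
\item[(iii)] Suppose also that $n\ge K$ and $\log\log N\le(\log K)^{1/3}$, and put $\Gamma=\log(e\log N/\log K)$. If $\Delta\le c\Delta_*/\Gamma^2$, every estimator that receives the tokens and all $K$ queries fails on some fully initialized instance.
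\item[(iv)] If $\Delta\le s\log K/(12\sqrt{\log N})$, every score-based estimator with $w_u\ge0$ and $\sum_uw_u=1$ fails on some fully initialized, well-separated instance.
\end{enumerate}
\end{thm}

\paragraph{Comparison with the upper bound.}
Theorem~\ref{thm:upper} with $\eps=1/K$ gives error $O(K^{-2}+\sigma^2n^{-4/5})$ at margin $C\Delta_*$. Hence $\Delta_*$ is the critical margin, up to constants, for arbitrary estimators given one query. By (ii), it is also the critical margin for score-based attention under all the assumptions of~\cite{stvit}. By (iii), using all queries jointly gains at most a factor $O(\Gamma^2)$, which is constant when $n=K^{O(1)}$. We do not know whether this gain is attainable for larger $n$.

For example, let $\Delta=\sigma/\sqrt d$, with $\sigma$ fixed and $d$ large. Then $n=\exp(C\log^{4/3}K)$ tokens per cluster suffice, and $n=\exp(c\log^{4/3}K)$ do not. Part (iv) covers softmax at every temperature, hard attention and top-$k$ attention. These still fail at $n=\exp(c\log^2K)$.

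\subsection{Ablation: a single head}

The same analysis improves~\eqref{eq:source} for the original estimator.

\begin{thm}\label{thm:single}
Let $n\ge n_0$, $\lambda s\le\sqrt{\log n}/10$ and $Ke^{-\lambda\Delta}\le1$. With probability at least $1-n^{-2}$,
\[
|A_1-\lambda s^2q-\mu_k|\le4Ke^{-\lambda\Delta}
+C\frac{\sigma}{\sqrt n}\Big(1+\frac{\log n}{\sqrt d}\Big)e^{4\lambda s\sqrt{\log n}}.
\]
In particular, fix $K,\sigma,\Delta$ and take $\lambda=\log(Kd)/\Delta$. For all sufficiently large $d$ and every $n\ge n_0$, with the same probability,
\[
\err(A_1)\le C\Big[\Big(\frac{\sigma^2\log(Kd)}{d\Delta}\Big)^2+\frac1{d^2}+\frac{\sigma^2}{n}\Big].
\]
\end{thm}

Taking $\lambda s=\sqrt{\log n}/50$ in the first bound gives the second row of Table~\ref{tab}. For $n\ge K$ and $\eps=1/K$, that margin matches Theorem~\ref{thm:lower}(iv). Signed gates therefore reduce the critical margin by a factor of order $\log N/\log K$.

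\begin{table}[h]
\centering\small
\begin{tabular}{lcc}
\toprule
Estimator & Margin, in units of $\sigma/\sqrt d$ & Cosine error\\
\midrule
One head~\cite{stvit}, $n\gg d$ & $\log(Kd)/\sqrt{\log n}$ (implicit) & $\log(Kd)/(d\Delta)$\\
One head with residual, Theorem~\ref{thm:single} & $\log(K/\eps)/\sqrt{\log n}$ & $\eps^2+\sigma^2n^{-4/5}$\\
Gated heads, Theorem~\ref{thm:upper}(i) & $\log^2(K/\eps)/\log^{3/2}N$ & $\eps^2+\sigma^2n^{-4/5}$\\
Gated heads, Theorem~\ref{thm:upper}(ii) & $\sqrt{\log N}$ & that of the labeled mean\\
\bottomrule
\end{tabular}
\caption{Margins and errors, up to constants.}\label{tab}
\end{table}

\section{Conclusion}

One attention layer with several temperatures and signed gates recovers a cluster center from a margin of the smallest possible order. At large margins it is as accurate as if the labels were known. Our layer is constructed explicitly, it uses the noise level $\sigma$, and its constants are large. Whether training finds such gates, and whether they help at practical token counts, remain open.

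\begin{thebibliography}{99}\small
\bibitem{stvit} S.~Chang, P.~Wang, M.~Lin, F.~Wang, D.~J.~Zhang, R.~Jin, and M.~Z.~Shou. Making vision transformers efficient from a token sparsification view. \emph{CVPR}, 2023.
\bibitem{gabet} S.~Gabet, E.~Boursier, and C.~Boyer. Softmax attention on Gaussian mixtures: Linear when it can, selective when it must. arXiv:2610.11798, 2026.
\bibitem{bohbot} L.~Bohbot et al. Token sample complexity of attention. arXiv:2512.10656, 2025.
\bibitem{he} Y.~He et al. Transformers versus the EM algorithm in multi-class clustering. Preprint, 2025.
\bibitem{maulen} R.~Maulen-Soto, P.~Marion, and C.~Boyer. Attention-based clustering. \emph{NeurIPS}, 2025.
\bibitem{ye} T.~Ye et al. Differential transformer. \emph{ICLR}, 2025.
\bibitem{sagitova} M.~Sagitova, O.~Duranthon, and L.~Zdeborov\'a. Specialization of softmax attention heads: Insights from the high-dimensional single-location model. arXiv:2603.03993, 2026.
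\bibitem{rv} O.~Regev and A.~Vijayaraghavan. On learning mixtures of well-separated Gaussians. \emph{FOCS}, 2017.
\bibitem{kwon} J.~Kwon and C.~Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. \emph{COLT}, 2020.
\bibitem{qiao} M.~Qiao, G.~Guruganesh, A.~S.~Rawat, A.~Dubey, and M.~Zaheer. A Fourier approach to mixture learning. \emph{NeurIPS}, 2022.
\bibitem{brunel} V.-E.~Brunel, J.~M.~Klusowski, and D.~Yang. Estimation of convex supports from noisy measurements. \emph{Bernoulli}, 27(2), 2021.
\bibitem{saad} Y.~Saad. \emph{Numerical Methods for Large Eigenvalue Problems}. SIAM, revised edition, 2011.
\bibitem{quandt} R.~E.~Quandt and J.~B.~Ramsey. Estimating mixtures of normal distributions and switching regressions. \emph{J. Amer. Statist. Assoc.}, 73, 1978.
\bibitem{wuyang} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48(4), 2020.
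\bibitem{bv} A.~Bondarenko and M.~Viazovska. Spherical designs via Brouwer fixed point theorem. \emph{SIAM J. Discrete Math.}, 24(1), 2010.
\bibitem{han} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Computational complexity analysis}

For one query, the scores cost $O(Nd)$ operations and the normalizers cost $O(NH)$. The gates take $\mathrm{poly}(H)$ further operations and at most one root of a univariate polynomial. The heads can then be merged into the token weights $w_u=\sum_h\alpha_he^{h\lambda r_u}/Z_h$, so the values are aggregated only once. The work on the tokens is thus $O(N(d+H))$, against $O(Nd)$ for one head. We assume exact arithmetic.

\subsection{Analysis of one head}

Write $\ell=\log n$ and $g_u=\langle q,z_u\rangle$. We use the Gaussian tail bounds
\[
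\Pr(|g_u|>t)\le e^{-t^2/2},\qquad \Pr(|z_u|>\sqrt d+t)\le e^{-t^2/2}.
\]
We also use the Marcinkiewicz--Zygmund inequality: independent centered real variables satisfy $\|\sum X_u\|_p\le C\sqrt p\,(\sum\|X_u\|_p^2)^{1/2}$ for $p\ge2$.

For $\tau\ge0$, put $\xi_u=e^{\tau g_u-\tau^2/2}$, and let $\bar\xi_i$ be its average over cluster $i$. For a fixed $Y\in[0,\infty)^K$, define
\[
E=\sum_iY_i|\bar\xi_i-1|,\qquad F=\frac1n\sum_uY_{i(u)}\xi_u(z_u-\tau q).
\]
A head $A$ at inverse temperature $\tau/s$ has weights proportional to $Y_{i(u)}\xi_u$, where $Y_i=e^{\tau\langle q,\mu_i-\mu_k\rangle/s}$. For this $Y$ we therefore have
\begin{equation}\label{eq:head}
\Big(\sum_iY_i\bar\xi_i\Big)(A-\tau sq-\mu_k)=\sum_{i\ne k}Y_i\bar\xi_i(\mu_i-\mu_k)+sF.
\end{equation}

\begin{lem}\label{lem:noise}
Let $n\ge8$, $0\le\tau\le\sqrt\ell/2$ and $\nu=C\|Y\|_1e^{4\tau\sqrt\ell}/\sqrt n$. With probability at least $1-2n^{-3}$, we have $E\le\sqrt\ell\,\nu$ and $|F|\le(\sqrt d+\ell)\nu$.
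\end{lem}

\begin{proof}
Completing the square gives $\E[\xi^p\varphi(g)]=e^{p(p-1)\tau^2/2}\,\E\varphi(g+p\tau)$. Hence $\xi-1$ and $\xi(g-\tau)$ are centered, and for $p\ge2$,
\[
\|\xi\|_p\le e^{p\tau^2/2},\qquad
\|\xi(g-\tau)\|_p\le e^{p\tau^2/2}(\sqrt p+p\tau)\le2\sqrt p\,e^{p\tau^2}.
\]
Put $\nu_p=\|Y\|_1e^{p\tau^2}/\sqrt n$. We first apply the Marcinkiewicz--Zygmund inequality in each cluster, which gives $\|E\|_p\le C\sqrt p\,\nu_p$ and $\|\langle q,F\rangle\|_p\le Cp\,\nu_p$.

We next consider the part of $F$ orthogonal to $q$. Given the $g_u$, it is a centered isotropic Gaussian vector with coordinate variance $n^{-2}\sum_uY_{i(u)}^2\xi_u^2$. By Minkowski's inequality in $L^{p/2}$, its length has $L^p$ norm at most $C(\sqrt d+\sqrt p)\nu_p$.

Finally, take $p=2\ell/(1+\tau\sqrt\ell)\in[2,2\ell]$. By Markov's inequality, each of $E$ and $|F|$ exceeds $n^{3/p}$ times its $L^p$ norm with probability at most $n^{-3}$. The lemma follows from $p\tau^2\le2\tau\sqrt\ell$ and $n^{3/p}=e^{3(1+\tau\sqrt\ell)/2}$.
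\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Take $\tau=\lambda s$ in~\eqref{eq:head}. Then $Y_k=1$ and $\sum_{i\ne k}Y_i\le Ke^{-\lambda\Delta}\le1$. Apply Lemma~\ref{lem:noise} once to the $k$th coordinate of $Y$ and once to the remaining coordinates. For $n\ge n_0$ we have $C\sqrt\ell\,e^{4\tau\sqrt\ell}/\sqrt n\le C\sqrt\ell\,n^{-1/10}\le1/4$. Thus, with probability at least $1-4n^{-3}$,
\[
\bar\xi_k\ge\tfrac34,\qquad
\sum_{i\ne k}Y_i\bar\xi_i\le\tfrac54Ke^{-\lambda\Delta},\qquad
|F|\le C(\sqrt d+\ell)\frac{e^{4\tau\sqrt\ell}}{\sqrt n}.
\]
Substituting into~\eqref{eq:head} and using $|\mu_i-\mu_k|\le2$ proves the first bound.

For the second, $Ke^{-\lambda\Delta}=1/d$, $\lambda s^2=\sigma^2\log(Kd)/(d\Delta)$ and $\tau=O(\log d/\sqrt d)$. If $\ell\le\sqrt d$, the last term of the first bound is at most $C\sigma/\sqrt n$ for large $d$. If $\ell>\sqrt d$, it is at most $C\sigma\ell e^{-\ell/10}=o(1/d)$. We conclude with $\err(A_1)\le2|A_1-\mu_k|^2$.
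\end{proof}

\subsection{Cluster center recovery by gated attention}

\begin{prop}[Chebyshev gates]\label{prop:cheb}
Let $n\ge n_0$ and $L=\log(4K/\eps)$. Suppose that $L\le H\le\ell/400$ and $\Delta\ge sL^2/(4H^{3/2})$. With probability at least $1-n^{-2}$,
\[
|\mh-\mu_k|\le2\eps+\sigma\zeta,\qquad\text{where }\zeta=C\ell\,e^{8\sqrt{H\ell}}/\sqrt n.
\]
\end{prop}

\begin{proof}
Subtracting a constant $a$ from all scores multiplies $m_h$ by $e^{-h\lambda a}$ and $\hat b$ by $e^{-\lambda a}$, and leaves the heads and gates unchanged. We may therefore subtract $\langle q,\mu_k\rangle$. Put $y_i=e^{\lambda\langle q,\mu_i-\mu_k\rangle}$, so that $y_k=1$ and $y_i\le e^{-\lambda\Delta}$ for $i\ne k$. Head $h$ has $\tau=h/\sqrt H\le\sqrt H$ and $Y_i=y_i^h$. Marking its quantities by $h$, we have $m_h=\sum_iy_i^h\bar\xi_{i,h}$.

We first bound the noise. Note that $\|Y\|_1\le K$ and $10^HK\le e^{4H}\le e^{4\sqrt{H\ell}}$. By Lemma~\ref{lem:noise}, with probability at least $1-2(H+1)n^{-3}\ge1-n^{-2}$,
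\begin{equation}\label{eq:good}
E_h\le10^{-H}\zeta,\qquad s|F_h|\le10^{-H}\sigma\zeta\qquad(0\le h\le H).
\end{equation}
Moreover $\zeta\le C\ell n^{-1/10}\le1$. All roots of $f$ are positive, so its coefficients alternate in sign. Hence, for every $b\ge1/2$,
\begin{equation}\label{eq:coef}
\sum_h|c_h|b^{-h}\le|f(-2)|=T_H(5)\le10^H.
\end{equation}

We next locate $\hat b$. The polynomial $f$ increases from $1$ on $[1,\infty)$, so there is a unique $b_0\in(0,1)$ with $f(1/b_0)=e^L/2=2K/\eps$. Since $f(2)=T_H(3)\ge e^H/2$, we have $b_0\ge1/2$. Using $f(y)=T_{2H}(\sqrt y)$, $e^{t^2/2}\ge\cosh t$ and $\lambda\Delta\ge L^2/(4H^2)$, we also have
\[
f(e^{\lambda\Delta})\ge T_{2H}\big(\cosh\sqrt{\lambda\Delta}\big)=\cosh\big(2H\sqrt{\lambda\Delta}\big)\ge e^L/2.
\]
Thus $b_0\ge e^{-\lambda\Delta}$. As $|f|\le1$ on $[0,1]$, it follows that
\begin{equation}\label{eq:others}
|f(y_i/b)|\le1\qquad(i\ne k,\ b\ge b_0).
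\end{equation}
By~\eqref{eq:good}--\eqref{eq:others},
\[
S(b_0)\ge\sum_if(y_i/b_0)-\zeta\ge2K/\eps-(K-1)-1>K/\eps.
\]
Since $S(\infty)<K/\eps$, we get $\hat b>b_0$.

Finally, multiply~\eqref{eq:head} for head $h$ by $(\eps/K)c_h\hat b^{-h}$ and sum over $h$. Since $\sum_h\alpha_h=1$,
\[
\frac K\eps(\mh-\mu_k)=\sum_{i\ne k}f(y_i/\hat b)(\mu_i-\mu_k)
+\sum_hc_h\hat b^{-h}\Big[\sum_{i\ne k}y_i^h(\bar\xi_{i,h}-1)(\mu_i-\mu_k)+sF_h\Big].
\]
The bounds~\eqref{eq:coef} and~\eqref{eq:others} hold for all $b\ge b_0$, hence for the random value $\hat b$. The right side therefore has norm at most $2(K-1)+2\zeta+\sigma\zeta\le2K+\sigma\zeta$.
\end{proof}

\begin{prop}[Bernstein gates]\label{prop:bern}
If $\Delta\ge40s\sqrt{\log N}$ and $H\ge20\log N$, then with probability at least $1-2N^{-2}$,
\[
|\mh-\bar x_k|\le5(1+\sigma)Ke^{-H/8}.
\]
\end{prop}

\begin{proof}
Put $y_u=e^{\lambda r_u}/b\in(0,1]$. Expanding $f$ shows that $\mh=\sum_uf(y_u)x_u/\sum_uf(y_u)$. Let $r_0=s\sqrt{6\log N}$, so that $\lambda r_0=1/10$ and $16r_0\le\Delta\le2$. With probability at least $1-2N^{-2}$, every token satisfies $s|g_u|\le r_0$ and $s|z_u|\le\sigma+r_0$.

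On this event the largest score is within $r_0$ of $\langle q,\mu_k\rangle$. Also $0\le\log b-\lambda\max_ur_u\le(\log N)/H\le1/20$. Tokens of cluster $k$ therefore have $y_u\ge e^{-1/4}>3/4$, and all other tokens have $y_u\le e^{-14/10}<1/4$. Since $f(y)=\Pr(\mathrm{Bin}(H,y)\ge H/2)$, Hoeffding's inequality gives
\[
|f(y_u)-\mathbf 1_{i(u)=k}|\le e^{-H/8}\le\tfrac12.
\]
Now write
\[
\mh-\bar x_k=\frac{\sum_u(f(y_u)-\mathbf 1_{i(u)=k})(x_u-\bar x_k)}{\sum_uf(y_u)}.
\]
The denominator is at least $n/2$, and $|x_u-\bar x_k|\le2+2(\sigma+r_0)\le\frac52(1+\sigma)$. This gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Part (ii) follows from Proposition~\ref{prop:bern}. For part (i), let $L=\log(4K/\eps)\le2\log(K/\eps)$, and let $C_1$ be a large universal constant.

If $\ell\ge C_1L$, use the Chebyshev gates with $H=\lfloor10^{-4}\ell\rfloor$. Then $n\ge n_0$, $H\ge L$ and $H\ge c\log N$, so Proposition~\ref{prop:cheb} applies when $C$ is large. Here $\zeta\le C\ell n^{-0.42}\le Cn^{-2/5}$. A smaller constant in place of $10^{-4}$ gives any exponent below $1/2$.

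If $\ell<C_1L$, then $\log N\le2(C_1+1)\log(K/\eps)$. For large $C$, the hypothesis then implies $\Delta\ge40s\sqrt{\log N}$. The Bernstein gates with $H=\lceil20\log(N/\eps)\rceil$ give $|\mh-\bar x_k|\le5(1+\sigma)\eps/n$. With probability at least $1-n^{-2}$ we also have
\[
|\bar x_k-\mu_k|\le\frac{\sigma}{\sqrt n}\big(1+2\sqrt{\ell/d}\big)\le C\sigma n^{-2/5}.
\]
The total failure probability is at most $2N^{-2}+n^{-2}\le2n^{-2}$.
\end{proof}

\subsection{Tools for the lower bounds}

For signed measures $F,G$ on tuples of tokens, let $FG$ be the average of $F\otimes G$ over all permutations of the tokens. On symmetric measures this product is commutative and associative. It satisfies $\|FG\|\le\|F\|\|G\|$, where $\|\cdot\|$ is the $L^1$ norm of the density. The law of a shuffled sample is the product of the laws of its tokens. Write $P_\vartheta=\mathcal N(\vartheta,I)$.

\begin{lem}[Fixed cluster sizes]\label{lem:shuffle}
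Let $X,X'$ be lists of $M\ge2$ points within distance $r$ of $\vartheta_0$, and let $Q=P_{\vartheta_0}$. Suppose that
\[
\Xi_j=\sum_{\vartheta\in X}P_\vartheta^{\,j}-\sum_{\vartheta\in X'}P_\vartheta^{\,j}
\]
satisfies $\|\Xi_j\|\le\zeta$ for $j=1,2$. If $B$ is an integer with $\eta=Me^{r^2/2}/\sqrt B\le1/2$, then
\[
\Big\|Q^B\prod_{\vartheta\in X}P_\vartheta^{\,n}-Q^B\prod_{\vartheta\in X'}P_\vartheta^{\,n}\Big\|\le n(4M\zeta+2\eta^3).
\]
\end{lem}

\begin{proof}
Let $\Pi=\prod_XP_\vartheta$ and $\Pi'=\prod_{X'}P_\vartheta$. Replacing the $n$ factors $\Pi$ by $\Pi'$ one at a time bounds the left side by $n\|Q^B(\Pi-\Pi')\|$. Put $U_\vartheta=P_\vartheta-Q$. Then $\Pi=\sum_je_jQ^{M-j}$, where $e_j$ is the $j$th elementary symmetric polynomial of $(U_\vartheta)_{\vartheta\in X}$. Define $e_j'$ likewise.

We first bound the terms with $j\le2$. We have $e_0=e_0'$, $e_1-e_1'=\Xi_1$ and
\[
2(e_2-e_2')=\Xi_1(e_1+e_1')-\Xi_2+2Q\Xi_1.
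\]
Since $\|e_1\|,\|e_1'\|\le2M$, these terms contribute at most $(2M+5/2)\zeta\le4M\zeta$.

We next bound the terms with $j\ge3$. The function $dU_\vartheta/dQ$ has mean zero under $Q$, and its squared $L^2(Q)$ norm is $e^{|\vartheta-\vartheta_0|^2}-1\le e^{r^2}$. The density of $Q^BU_{\vartheta_1}\cdots U_{\vartheta_j}$ with respect to $Q^{B+j}$ is an average of $\binom{B+j}{j}$ functions, one for each set of $j$ token positions. Each function depends only on those positions, has mean zero in each of them, and has $L^2$ norm at most $e^{jr^2/2}$. These functions are therefore orthogonal, and
\[
\|Q^BU_{\vartheta_1}\cdots U_{\vartheta_j}\|\le\binom{B+j}{j}^{-1/2}e^{jr^2/2}\le\sqrt{j!}\,B^{-j/2}e^{jr^2/2}.
\]
As $e_j$ has at most $M^j/j!$ terms, $\sum_{j\ge3}\|Q^Be_j\|\le\sum_{j\ge3}\eta^j/\sqrt{j!}\le\eta^3$. The same bound holds for the $e_j'$.
\end{proof}

\begin{lem}[Equal weights]\label{lem:design}
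Let $D\ge1$, $G\ge1$ and $M\ge8D^2G$. For every $b\in[-G,G]^D$ there are $t_1,\dots,t_M\in[-1,1]$ with $\sum_iT_j(t_i)=b_j$ for $1\le j\le D$.
\end{lem}

\begin{proof}
Let $\phi_i=2\pi i/M$. For $1\le j,l\le D$ we have $\sum_i\cos j\phi_i=0$ and $\sum_i\sin j\phi_i\sin l\phi_i=\frac M2\mathbf 1_{j=l}$. For $v\in[-2G,2G]^D$, define
\[
u_i=-\frac2M\sum_{l=1}^D\frac{v_l}{l}\sin l\phi_i,\qquad
\Phi_j(v)=\sum_{i=1}^M\cos j(\phi_i+u_i).
\]
The first-order Taylor expansion of $\Phi_j$ in the $u_i$ equals $v_j$, so
\[
|\Phi_j(v)-v_j|\le\frac{j^2}{2}\sum_iu_i^2=\frac{j^2}{M}\sum_l\frac{v_l^2}{l^2}\le\frac{8D^2G^2}{M}\le G.
\]
The continuous map $v\mapsto b+v-\Phi(v)$ thus sends $[-2G,2G]^D$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(v)=b$. Take $t_i=\cos(\phi_i+u_i)$.
\end{proof}

We also use two elementary facts.

\paragraph{Sign test.}
Suppose that a coordinate of $\mu_k$ has square at least $7/16$. If the same coordinate of $\mh$ is zero or has the opposite sign, the cosine is at most $3/4$. Now suppose that this coordinate of the target has opposite signs in two instances, and that the laws of the corresponding output coordinate are within total variation distance $1/3$. The two error probabilities then sum to at least $2/3$, so the estimator fails on one of the instances.

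\paragraph{Codes.}
In dimension $m\ge16\log K$ there are $K$ unit vectors with pairwise inner products at most $1/2$. Indeed, two random normalized sign vectors violate this with probability at most $e^{-m/8}$, and a union bound applies. We call such a family a code.

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $\Lambda=\log N$, $D=\lceil3\Lambda\rceil$ and $\delta=\Delta/s$. Limits are taken as $K\to\infty$, uniformly in the other parameters. By assumption $s\sqrt\Lambda\le1$, so $\Delta\le1/4$ in all four parts. In a well-separated instance, each center is thus a query of margin $\Delta$ for its own cluster. Unspecified coordinates of vectors are zero.

\paragraph{Parts (i) and (ii).}
Assume $\Delta\le10^{-6}\Delta_*$, and set
\[
R=\sqrt\Lambda/10,\qquad \kappa=2\delta/R\le1,\qquad M=\lfloor K^{1/10}\rfloor.
\]

We first construct two lists with equal moments. For $j\le D$,
\[
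1\le T_j(1+\kappa)\le T_j\big(\cosh\sqrt{2\kappa}\big)\le e^{D\sqrt{2\kappa}}\le K^{1/30}.
\]
Also $8D^2K^{1/30}\le128K^{1/25+1/30}\le M$ for large $K$. Lemma~\ref{lem:design} gives a list $\mathcal A$ of $M$ points in $[-R,R]$ with $\sum_{a\in\mathcal A}T_j(a/R)=T_j(1+\kappa)$ for $1\le j\le D$. Let $\mathcal A'$ consist of $R(1+\kappa)$ and the $M-1$ points $R\cos(2\pi i/(M-1))$. It satisfies the same equations. The two lists therefore have equal power sums in degrees $0,\dots,D$.

We next build two planar instances with noise standard deviation $s'\in\{s,\sqrt2s\}$. The first has centers
\[
(\sin s'a,\ \cos s'a)\quad(a\in\mathcal A'),\qquad
(\sin s'a,\ -\cos s'a)\quad(a\in\mathcal A),
\]
together with $\lceil K/2\rceil-M$ copies of $(0,1)$ and $\lfloor K/2\rfloor-M$ copies of $(0,-1)$. The second exchanges $\mathcal A$ and $\mathcal A'$. Note that $6s'R\le1$. In both instances the query $(1,0)$ has margin
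\[
\sin(s'R(1+\kappa))-\sin(s'R)\ge s'R\kappa/2=s'\delta.
\]
The second coordinate of its target has opposite signs in the two instances, and its square is at least $1-(2s'R)^2\ge0.92$.

We now compare the laws of the samples. Let $\vartheta(a)=(\sin s'a,\cos s'a)/s'$. The density of $P_{\vartheta(a)}^{\,j}$ extends to an entire function of $a$, whose $L^1$ norm is $e^{j|\operatorname{Im}\vartheta(a)|^2/2}$. On the disk $|a|\le6R$ we have $|\vartheta'(a)|^2=\cosh(2s'\operatorname{Im}a)<4$, and so $|\operatorname{Im}\vartheta(a)|\le12R$. For $j=1,2$, the norm is therefore at most $e^{144R^2}=N^{1.44}$. By Cauchy's formula, the $l$th Taylor coefficient at zero has $L^1$ norm at most $N^{1.44}(6R)^{-l}$. Both lists lie in $[-2R,2R]$, and the terms with $l\le D$ cancel. For $X=\vartheta(\mathcal A)$ and $X'=\vartheta(\mathcal A')$ this gives
\[
\|\Xi_j\|\le2MN^{1.44}\sum_{l>D}3^{-l}\le MN^{-1.85}.
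\]
Apply Lemma~\ref{lem:shuffle} to the clusters in the upper half-plane, with $\vartheta_0=\vartheta(0)$ and $r=2R$. The copies of $(0,1)$ supply $B\ge N/4$ tokens, so $\eta\le2N^{-0.38}$. The two laws differ by at most
\[
n(4M^2N^{-1.85}+16N^{-1.14})\le4N^{-0.65}+16N^{-0.14}=o(1).
\]
By reflection, the same holds in the lower half-plane. Since $\|FG\|\le\|F\|\|G\|$, the laws of the full shuffled samples differ by $o(1)$.

For (i), take $s'=s$. The other $d-2$ coordinates of the tokens are independent noise, so the sign test applies.

For (ii), take $s'=\sqrt2s$. Replace the $i$th planar center $p_i$ by $(p_i,v_i)/\sqrt2$, where $(v_i)$ is a code in $\R^{d-2}$. These instances are well separated, hence can be fully initialized, and the first basis vector $q$ has margin $\Delta$. The first two coordinates of the tokens form the planar sample divided by $\sqrt2$. The second output coordinate of a score-based estimator depends only on these two coordinates. The second coordinate of the target has square at least $0.46>7/16$, so the sign test applies again.

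\paragraph{Part (iii).}
Set
\[
m=\Big\lfloor\frac{\log K}{1000\,\Gamma}\Big\rfloor,\quad
\theta=\frac{m}{2100\Lambda},\quad
M=\lfloor\theta^{-m}\rfloor-1,\quad
\rho=\frac{\sqrt\Lambda}{100},\quad
\psi=\frac{\rho\theta^2}{4}.
\]
Since $1\le\Gamma\le\log\Lambda\le(\log K)^{1/3}$, we have $m\ge\log\Lambda$ for large $K$. The function $t\log(2100\Lambda/t)$ increases for $t\le\Lambda$, so
\[
m\log\frac1\theta\le\frac{\log K}{1000\,\Gamma}(15+2\Gamma)\le\frac{\log K}{50}.
\]
Hence $M\le K^{1/50}\le N^{1/100}$. By a volume bound, a maximal $\theta$-separated subset of the unit ball of $\R^m$ has at least $\theta^{-m}$ points. Lifting it to a hemisphere gives unit vectors $v_0,\dots,v_M\in\R^{m+1}$ with pairwise inner products at most $1-\theta^2/2$.

We first define an instance for each sign vector $\omega=(\omega_0,\dots,\omega_M)$ with $\omega_0=1$. For $0\le i\le M$ and $t=\pm1$, take the centers and queries
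\[
\mu_{i,t}=(ta_0,\ s\rho v_i,\ t\omega_is\psi),\qquad
q_{i,t}=(0,\ v_i,\ t)/\sqrt2,
\]
where $a_0=\sqrt{1-s^2(\rho^2+\psi^2)}\ge0.99$. The other $K-2(M+1)$ centers are taken from a fixed code in the remaining $d-m-3$ coordinates, and each is its own query. The queries do not depend on $\omega$. We have
\[
\langle q_{i,t},\mu_{i',t'}\rangle=\frac{s}{\sqrt2}\big(\rho\langle v_i,v_{i'}\rangle+tt'\omega_{i'}\psi\big).
\]
Since $\rho\theta^2/2=2\psi$, the query $q_{i,t}$ selects $\mu_{i,t\omega_i}$ with margin $\sqrt2s\psi\ge c\Delta_*/\Gamma^2$. Every instance is thus fully initialized.

We next find two instances with nearly equal moments. Let $\vartheta_i(\omega)=(\rho v_i,\omega_i\psi)\in\R^{m+2}$, which has norm at most $2\rho$. Consider the sums $\sum_{i=1}^M\vartheta_i(\omega)^\alpha$ over multi-indices $|\alpha|\le D$. Their number is
\[
J=\binom{D+m+2}{m+2}\le(14\Lambda/m)^{m+2}.
\]
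Each sum lies in $[-M\Lambda^D,M\Lambda^D]$, which we split into at most $e^{\Lambda^2}$ intervals of length $N^{-4}$. Using $150>e^5$ and $m\ge\log\Lambda$, we get
\[
M\ge\tfrac12\,150^m(14\Lambda/m)^m\ge\frac{\Lambda^5J}{2(14\Lambda)^2}>2\Lambda^2J.
\]
Thus $2^M>e^{\Lambda^2J}$, and there are $\omega\ne\omega'$ for which every difference
\[
d_\alpha=\sum_{i=1}^M\big(\vartheta_i(\omega)^\alpha-\vartheta_i(\omega')^\alpha\big)
\]
with $|\alpha|\le D$ satisfies $|d_\alpha|\le N^{-4}$.

Finally, let $X=(\vartheta_i(\omega))_{i\ge1}$ and $X'=(\vartheta_i(\omega'))_{i\ge1}$. By the Cauchy--Schwarz inequality and the identity $\int P_\vartheta(x)P_{\vartheta'}(x)/P_0(x)\,dx=e^{\langle\vartheta,\vartheta'\rangle}$, for $j=1,2$,
\[
\|\Xi_j\|^2\le\sum_\alpha\frac{j^{|\alpha|}}{\alpha!}d_\alpha^2
\le e^{2(m+2)}N^{-8}+4M^2\sum_{l>D}\frac{(8\rho^2)^l}{l!}\le2N^{-6}.
\]
Here we used $m+2\le\Lambda$ and $(8\rho^2)^l/l!\le100^{-l}$ for $l>D$. Apply Lemma~\ref{lem:shuffle} to the clusters with $t=1$. The common cluster $i=0$ supplies $Q$, with $B=n\ge\sqrt N$ and $r=4\rho$. The resulting distance is at most
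\[
8nMN^{-3}+2M^3e^{24\rho^2}/\sqrt n\le8N^{-1.99}+2N^{0.0324-0.25}=o(1).
\]
The clusters with $t=-1$ are a reflection of these, and all other clusters are common to both instances. Within each of the two groups, the omitted coordinates are independent and identically distributed across tokens. The full samples therefore differ by $o(1)$. Choose $i$ with $\omega_i\ne\omega_i'$. The target of $q_{i,1}$ has first coordinate $a_0$ in one instance and $-a_0$ in the other, so the sign test applies.

\paragraph{Part (iv).}
Let $q$ be the first basis vector, let $(v_i)$ be a code in $\R^{d-2}$, and take
\[
\mu_k=(\Delta,\sqrt{1-\Delta^2},0),\qquad \mu_i=(0,-1,v_i)/\sqrt2\quad(i\ne k).
\]
This instance is well separated, hence can be fully initialized, and $q$ has margin $\Delta$. Let $y_u=r_u/s$ be the rescaled scores of the shuffled sample, and let $I$ be the set of positions of cluster $k$. Given $y$, the law of $I$ on sets of size $n$ is proportional to $\exp(\delta\sum_{u\in I}y_u)$.

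With probability at least $1-N^{-2}$,
\[
\delta\,(\max y-\min y)\le\delta\big(\delta+2\sqrt{6\Lambda}\big)\le\tfrac12\log K.
\]
For such $y$, exchanging two positions $u,v$ gives
\[
\Pr(u\in I,\,v\notin I\mid y)\le\sqrt K\,\Pr(v\in I\mid y).
\]
Summing over $v$ yields $(N-n)\Pr(u\in I\mid y)\le\sqrt K\,n$. The weights are functions of $y$ and form a probability vector. Hence $W=\sum_{u\in I}w_u$ has $\E[W\mid y]\le\sqrt K/(K-1)$, and $W\le2/5$ with probability $1-o(1)$.

Given $y$ and the labels, the second coordinate of $\mh$ is Gaussian with mean $W\sqrt{1-\Delta^2}-(1-W)/\sqrt2$. This mean is negative when $W\le2/5$. The coordinate is therefore negative with probability at least $1/2-o(1)$, and in that case $\err(\mh)\ge1/4$. \qed

\end{document}
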